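\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ne}{N_\epsilon}
\newcommand{\ab}{\bar\alpha}
\newcommand{\hb}{\bar h}

\title{A Short Proof of the Expected Complexity Bound\\
for a Generic Line Search Algorithm with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berahas, Cao and Scheinberg bounded the expected number of iterations of a line
search that uses random gradient estimates and function values with bounded noise.
We derive their main theorem from one inequality about a single iteration, which
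holds on every realization. The argument also gives a smaller bound under a weaker
condition on the probability of an inaccurate gradient, and this condition is the
best possible for the underlying stochastic process. The complexity bounds for
convex, strongly convex and nonconvex functions follow, with the same or better
constants.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
  \min_{x\in\mathbb{R}^n}\phi(x),
\]
in which the smooth function $\phi$ is seen only through noisy values $f(x,\xi)$ and
random gradient estimates. The noise in $f$ is bounded but may be adversarial, and
each gradient estimate may be arbitrarily bad with probability up to $\delta$.

Cartis and Scheinberg \cite{CS} analyzed a line search for this problem when the
function values are exact, and Berahas, Cao and Scheinberg \cite{BCS} extended the
analysis to bounded noise. The main theorem of \cite{BCS}, restated as
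\eqref{eq:BCS} below, bounds the expected number of iterations $\Ne$ needed to reach
accuracy $\epsilon$. It assumes $\delta<(1-\sqrt\gamma)/2$, where $\gamma\in(0,1)$
bounds the ratio of the loss caused by noise to the gain from a good step. Its proof
introduces seven iteration counts and relates them through nine lemmas.

The simplest analysis of this algorithm that we know of is due to Jin, Scheinberg
and Xie \cite[Section~3]{JSX}. They bound the number of accurate iterations on each
realization, an idea that goes back to Gratton, Royer, Vicente and Zhang
\cite{GRVZ}. To do so they count large and small steps in separate lemmas and merge
the counts in a third. The Azuma--Hoeffding inequality then gives a tail bound for
$\delta<1/2-\gamma$, which does not cover the range of \cite{BCS} when $\gamma>1/4$.
Xie \cite{Xie} obtains a counting inequality for a proximal method by adding
one-step bounds. Blanchet, Cartis, Menickelly and Scheinberg \cite{BCMS} bound
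expected stopping times under different hypotheses by a renewal-reward argument.

We replace the counting by a potential that penalizes the logarithmic distance from
the step size to a reference value. This device comes from the analysis of evolution
strategies; see Akimoto, Auger and Glasmachers \cite{AAG}, and He \cite{He}, whose
penalty is the absolute value of the logarithm. Our last step is the standard
argument behind Wald's identity and additive drift \cite{HY}. Our contribution is to
apply such a potential to the process of \cite{BCS}, with the penalty tilted by
$\gamma$. The tilt spreads the loss from noise evenly over accepted and rejected
steps, so that one bound on the increment serves for all iterations. In the
noiseless case, the sum of these bounds is implicit in the proof of
\cite[Lemma~3.5]{JSX}.

\paragraph{Assumptions}
The conditions on the problem are those of \cite{BCS}. All norms are Euclidean.

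\begin{assumption}\label{ass:problem}
The function $\phi$ has an $L$-Lipschitz gradient and satisfies $\phi\ge\hat\phi$
for some $\hat\phi\in\mathbb{R}$. For a known $\epsilon_f\ge0$, we have
$|f(x,\xi)-\phi(x)|\le\epsilon_f$ for all $x$ and $\xi$.
\end{assumption}

\paragraph{Summary of Results}
Lemma~\ref{lem:step} and Theorem~\ref{th:main} contain the whole proof of the main
theorem of \cite{BCS}. They enlarge its range to $\delta<(1-\gamma)/2$ and show that
the complexity is proportional to $1/(1-2\delta-\gamma)$. Neither the range nor this
factor can be improved under the same hypotheses on the process.

\paragraph{Organization}
Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:process} proves the
main theorem. Section~\ref{sec:conv} verifies its hypotheses for the three classes
of functions, and Section~\ref{sec:final} concludes.

\section{The Modified Line Search Algorithm}\label{sec:alg}

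The method of \cite{BCS} takes a point $x_0$, a step size $\alpha_0>0$ and constants
$c_1,\tau\in(0,1)$. (For $\tau=1$, see Remark~\ref{rem:variants}.) Iteration
$k=0,1,2,\dots$ has three steps.
\begin{enumerate}
\item Draw an estimate $g_k$ of $\nabla\phi(x_k)$ and choose a direction $d_k$, for
instance $d_k=-g_k$.
\item Test the relaxed Armijo condition
\begin{equation}\label{eq:armijo}
  f(x_k+\alpha_kd_k,\xi')\le f(x_k,\xi)+c_1\alpha_kd_k^Tg_k+2\epsilon_f .
\end{equation}
\item If \eqref{eq:armijo} holds, call the iteration \emph{successful} and set
$x_{k+1}=x_k+\alpha_kd_k$, $\alpha_{k+1}=\tau^{-1}\alpha_k$. Otherwise call it
\emph{unsuccessful} and set $x_{k+1}=x_k$, $\alpha_{k+1}=\tau\alpha_k$.
\end{enumerate}

\section{Analysis of the Stochastic Process}\label{sec:process}

We first recall the framework of \cite[Section~3]{BCS}, using the same symbol for a
random variable and its realization. Let $\mathcal F_{k-1}$ be the $\sigma$-algebra
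of the history before iteration $k$.

\paragraph{True iterations}
Iteration $k$ is \emph{true}, written $I_k=1$, if $g_k$ is sufficiently accurate.
Otherwise it is \emph{false} and $I_k=0$. In this section the notion of accuracy is
arbitrary, provided that
\begin{equation}\label{eq:prob}
  \PP(I_k=1\mid\mathcal F_{k-1})\ge1-\delta .
\end{equation}

\paragraph{Stopping time and measure of progress}
The index $\Ne$ of the first $\epsilon$-accurate iterate satisfies
$\{\Ne>k\}\in\mathcal F_{k-1}$. We suppose that $x_0$ is not already accurate, so
$\Ne\ge1$. Progress is measured by a process $Z_k$ with $Z_0=0$ and
$Z_k\le Z_\epsilon$ for all $k<\Ne$, where $Z_\epsilon\ge0$ is a constant.

\begin{assumption}\label{ass:process}
There are constants $\ab,\hb>0$, $r\ge0$ and $\gamma\in(0,1)$ such that, on every
realization and for every $k<\Ne$:
\begin{itemize}
\item[(i)] if iteration $k$ is true and successful and $\alpha_k\ge\ab$, then
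$Z_{k+1}\ge Z_k+\hb-r$;
\item[(ii)] if iteration $k$ is true and $\alpha_k\le\ab$, then it is successful;
\item[(iii)] $Z_{k+1}\ge Z_k-r$ if iteration $k$ is successful, and
$Z_{k+1}\ge Z_k$ if it is not;
\item[(iv)] $r\le\gamma\hb$.
\end{itemize}
\end{assumption}

In \cite{BCS}, part (i) is required for all step sizes, with gain
$h(\alpha_k)-r(\epsilon_f)$ for a positive nondecreasing function $h$. That
assumption implies ours, with $\hb=h(\ab)$ and $r=r(\epsilon_f)$. We keep the
normalization of \cite{BCS} that
\begin{equation}\label{eq:grid}
  c=\log_\tau(\ab/\alpha_0)\quad\text{is a positive integer.}
\end{equation}

\subsection{The bound on the stopping time}

Let $J_k=\log_\tau(\ab/\alpha_k)$. This integer starts at $c$, has the sign of
$\alpha_k-\ab$, and moves by $+1$ on successful iterations and by $-1$ on
unsuccessful ones. Define
\[
  W_k=\frac{2Z_k}{\hb}+\gamma J_k,\qquad V_k=W_k-|J_k| .
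\]

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass:process}, on every realization and for every $k<\Ne$,
\begin{equation}\label{eq:step}
  V_{k+1}-V_k\ge2I_k-1-\gamma .
\end{equation}
\end{lemma}

\begin{proof}
By (iii) and (iv), $W_{k+1}-W_k$ is at least $-2\gamma+\gamma$ on a successful
iteration and at least $0-\gamma$ on an unsuccessful one, so it is always at least
$-\gamma$. Since $|J_k|$ changes by $\pm1$, this proves \eqref{eq:step} unless the
iteration is true and $|J_k|$ increases.

In that case $J_k$ moves either down from a value $\le0$ or up from a value $\ge0$,
and (ii) excludes the former. So the iteration is true and successful with
$\alpha_k\ge\ab$, and (i) and (iv) give
$V_{k+1}-V_k\ge2(1-\gamma)+\gamma-1=1-\gamma$.
\end{proof}

\begin{theorem}\label{th:main}
Let \eqref{eq:prob}, Assumption~\ref{ass:process} and \eqref{eq:grid} hold, and put
$B=2Z_\epsilon/\hb+(1-\gamma)c$. If $\delta<(1-\gamma)/2$, then
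\begin{equation}\label{eq:new}
  \EE[\Ne]\le\frac{B+1-\gamma}{1-2\delta-\gamma}.
\end{equation}
In particular, if $\delta<(1-\sqrt\gamma)/2$, then the bound of \cite{BCS} holds:
\begin{equation}\label{eq:BCS}
  \EE[\Ne]\le\frac{2(1-\delta)}{(1-2\delta)^2-\gamma}
  \left[\frac{2Z_\epsilon}{\hb}
  +(1-\gamma)\log_\tau\Big(\frac{\ab}{\alpha_0}\Big)\right].
\end{equation}
\end{theorem}

\begin{proof}
Fix an integer $t\ge1$ and let $T=\min\{t,\Ne\}$. We have $V_0=-(1-\gamma)c$, and
$V_{T-1}\le2Z_{T-1}/\hb\le2Z_\epsilon/\hb$ because $T-1<\Ne$. Bounding the last term
of the following sum by $1-\gamma$ and the others by Lemma~\ref{lem:step}, we get
\begin{equation}\label{eq:sum}
  \sum_{k=0}^{T-1}(2I_k-1-\gamma)\le V_{T-1}-V_0+1-\gamma\le B+1-\gamma .
\end{equation}
Since $\{T>k\}\in\mathcal F_{k-1}$, by \eqref{eq:prob} the expectation of the left
side is at least
\[
  \sum_{k=0}^{t-1}(1-2\delta-\gamma)\,\PP(T>k)=(1-2\delta-\gamma)\,\EE[T].
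\]
Letting $t\to\infty$ proves \eqref{eq:new} by monotone convergence. This implies
\eqref{eq:BCS}, because $c\ge1$ gives $B+1-\gamma\le2B$, and
$0<(1-2\delta)^2-\gamma\le(1-\delta)(1-2\delta)-(1-\delta)\gamma$.
\end{proof}

This completes the proof of the main theorem. The next two remarks concern its
sharpness and two variants of the step size rule.

\begin{remark}[Sharpness]\label{rem:sharp}
Let the $I_k$ be independent with $\PP(I_k=1)=1-\delta$. Declare iteration $k$
unsuccessful exactly when it is true and $J_k\ge1$, so that $J_k\ge0$ throughout.
Let $Z_{k+1}-Z_k$ equal $(I_k-\gamma)\hb$ on successful iterations and $0$ on the
others, and let $\Ne$ be the first $k$ with $Z_k>Z_\epsilon$. Then
Assumption~\ref{ass:process} holds with $r=\gamma\hb$, as does its version in
\cite{BCS} with $h\equiv\hb$, and \eqref{eq:step} is always an equality. Suppose that
$\EE[\Ne]<\infty$. The last iteration raises $Z_k$, so it is true and successful,
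and $J_{\Ne}=1$. By Wald's identity,
\[
  (1-2\delta-\gamma)\,\EE[\Ne]=\EE\Big[\sum_{k<\Ne}(2I_k-1-\gamma)\Big]
  =\EE[V_{\Ne}-V_0]>B-(1-\gamma)\ge0 .
\]
Hence $\EE[\Ne]=\infty$ when $\delta\ge(1-\gamma)/2$, and for smaller $\delta$ the
numerator of \eqref{eq:new} is within $2(1-\gamma)$ of the best possible. This
example concerns the abstract process. We do not claim that it arises from an
objective function.
\end{remark}

\begin{remark}[Capped and constant step sizes]\label{rem:variants}
Suppose that successful iterations set
$\alpha_{k+1}=\min\{\tau^{-1}\alpha_k,\alpha_{\max}\}$, where
$\alpha_{\max}=\tau^{-m}\alpha_0$ for an integer $m\ge0$. The only new case in
Lemma~\ref{lem:step} is a successful iteration with $J_{k+1}=J_k\ge0$. There
$V_{k+1}-V_k\ge2I_k-2\gamma\ge2I_k-1-\gamma$, so Theorem~\ref{th:main} is unchanged.

If $\tau=1$ and $\alpha_0=\ab$, put $J_k=c=0$. All true iterations are successful,
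so the same estimate holds at every iteration and \eqref{eq:new} follows. So does
\eqref{eq:BCS}, with the logarithm read as $0$, if $B\ge1-\gamma$. It also follows if
$Z_k\le Z_\epsilon$ remains valid at $k=\Ne$, since the sum in \eqref{eq:sum} is then
at most $V_T-V_0\le B$. Some such proviso is necessary when $c=0$, because $\Ne\ge1$
while $B$ can be arbitrarily small.
\end{remark}

\section{Convergence Analysis of the Line Search}\label{sec:conv}

We now derive the complexity bounds of \cite[Section~4]{BCS}, with
Assumption~\ref{ass:problem} and \eqref{eq:prob} in force. The descent estimate and
the measures of progress are those of \cite{CS,BCS}. The directions are assumed to
satisfy
\begin{equation}\label{eq:dir}
  d_k^Tg_k\le-\beta\|d_k\|\|g_k\|,\qquad
  \kappa_1\|g_k\|\le\|d_k\|\le\kappa_2\|g_k\|
\end{equation}
for some $\beta,\kappa_1,\kappa_2>0$. For $d_k=-g_k$ all three constants equal $1$.

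\begin{lemma}\label{lem:descent}
On every successful iteration,
$\phi(x_k)-\phi(x_{k+1})\ge c_1\beta\kappa_1\alpha_k\|g_k\|^2-4\epsilon_f$.
On any iteration with $\|g_k-\nabla\phi(x_k)\|\le\rho\|g_k\|$, where $\rho\ge0$, we
have $\|g_k\|\ge\|\nabla\phi(x_k)\|/(1+\rho)$, and the iteration is successful if
$\rho+L\kappa_2\alpha_k/2\le(1-c_1)\beta$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:armijo}, \eqref{eq:dir} and
$|f-\phi|\le\epsilon_f$, and the second is the triangle inequality. For the third,
the Lipschitz continuity of $\nabla\phi$ gives
\begin{align*}
  &\phi(x_k+\alpha_kd_k)-\phi(x_k)-c_1\alpha_kd_k^Tg_k\\
  &\qquad\le(1-c_1)\alpha_kd_k^Tg_k+\alpha_kd_k^T(\nabla\phi(x_k)-g_k)
     +\tfrac L2\alpha_k^2\|d_k\|^2\\
  &\qquad\le\alpha_k\|d_k\|\|g_k\|
     \big(-(1-c_1)\beta+\rho+L\kappa_2\alpha_k/2\big)\le0 .
\end{align*}
Replacing $\phi$ by $f$ adds at most $2\epsilon_f$, so \eqref{eq:armijo} holds.
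\end{proof}

In each setting below, the lemma provides constants $\ab,\eta>0$ such that, for
$k<\Ne$:
\begin{itemize}
\item[(P1)] every true iteration with $\alpha_k\le\ab$ is successful;
\item[(P2)] every successful iteration satisfies
$\phi(x_k)-\phi(x_{k+1})\ge\chi_k\eta\|\nabla\phi(x_k)\|^2-4\epsilon_f$, where
$\chi_k=I_k\mathbf 1\{\alpha_k\ge\ab\}$.
\end{itemize}

\subsection{Convergence under the Norm Condition}\label{sec:norm}

Let $d_k=-g_k$ and $0\le\theta<\frac{1-c_1}{2-c_1}$, and call iteration $k$ true if
\begin{equation}\label{eq:norm}
  \|g_k-\nabla\phi(x_k)\|\le\theta\|\nabla\phi(x_k)\| .
\end{equation}
A true iteration has $\|g_k\|\ge(1-\theta)\|\nabla\phi(x_k)\|$, so
Lemma~\ref{lem:descent} applies with $\rho=\theta/(1-\theta)$. Thus (P1) and (P2)
hold with
\begin{equation}\label{eq:eta}
  \ab\le\ab_1:=\frac2L\Big(1-c_1-\frac{\theta}{1-\theta}\Big),\qquad
  \eta=c_1(1-\theta)^2\ab .
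\end{equation}
Any such $\ab$ that satisfies \eqref{eq:grid} may be used. The constants in
\cite{BCS} correspond to the convention, made there, that $\ab=\ab_1$ satisfies
\eqref{eq:grid}.

In the convex and strongly convex cases, let $x^\star$ be a minimizer, put
$\Delta_k=\phi(x_k)-\phi(x^\star)$, and let $\Ne$ be the first $k$ with
$\Delta_k\le\epsilon$. In the convex case we assume, as in \cite{BCS}, that
$\|x_k-x^\star\|\le D$ for all iterates. In the strongly convex case $\mu$ denotes
the modulus. In the nonconvex case $\Ne$ is the first $k$ with
$\|\nabla\phi(x_k)\|\le\epsilon$.

\begin{table}[ht]
\centering
\caption{Measures of progress and constants for the three classes of functions.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
 & convex & strongly convex & nonconvex\\
\midrule
$Z_k$ & $1/\Delta_k-1/\Delta_0$ & $\log(\Delta_0/\Delta_k)$
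      & $\phi(x_0)-\phi(x_k)$\\
$Z_\epsilon$ & $1/\epsilon-1/\Delta_0$ & $\log(\Delta_0/\epsilon)$
      & $\phi(x_0)-\hat\phi$\\
$\hb$ & $\eta/D^2$ & $2\mu\eta$ & $\eta\epsilon^2$\\
$r$ & $4\epsilon_f/\epsilon^2$ & $4\epsilon_f/\epsilon$ & $4\epsilon_f$\\
accuracy & $\epsilon^2\ge4\epsilon_fD^2/(\gamma\eta)$
      & $\epsilon\ge2\epsilon_f/(\gamma\mu\eta)$
      & $\epsilon^2\ge4\epsilon_f/(\gamma\eta)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{th:rates}
Suppose that (P1), (P2) and \eqref{eq:grid} hold, and that $\epsilon>0$ satisfies the
last row of Table~\ref{tab} for some $\gamma\in(0,1)$. Then the conclusions of
Theorem~\ref{th:main} hold with $Z_\epsilon$ and $\hb$ as in the table.
\end{theorem}

\begin{proof}
Clearly $Z_0=0$ and $Z_k\le Z_\epsilon$ for $k<\Ne$. In
Assumption~\ref{ass:process}, part (ii) is (P1) and part (iv) is the last row of the
table. Unsuccessful iterations leave $Z_k$ unchanged. For (i) and (iii) it remains to
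show that $Z_{k+1}-Z_k\ge\chi_k\hb-r$ on a successful iteration $k<\Ne$.

\emph{Convex functions.} Here
$\epsilon<\Delta_k\le\nabla\phi(x_k)^T(x_k-x^\star)\le D\|\nabla\phi(x_k)\|$. The
function $1/s$ lies above its tangent at $\Delta_k$, so (P2) gives
\[
  Z_{k+1}-Z_k\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}
  \ge\chi_k\frac{\eta}{D^2}-\frac{4\epsilon_f}{\epsilon^2}.
\]

\emph{Strongly convex functions.} Here
$\epsilon<\Delta_k\le\|\nabla\phi(x_k)\|^2/(2\mu)$. The function $-\log s$ lies above
its tangent at $\Delta_k$, so
\[
  Z_{k+1}-Z_k\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}
  \ge2\chi_k\mu\eta-\frac{4\epsilon_f}{\epsilon}.
\]
In both cases $Z_{k+1}=+\infty$ if $\Delta_{k+1}=0$. This can happen only when
$k+1=\Ne$, and $Z_{\Ne}$ does not enter \eqref{eq:sum}.

\emph{Nonconvex functions.} The claim is (P2) combined with
$\|\nabla\phi(x_k)\|>\epsilon$.
\end{proof}

\begin{remark}\label{rem:compare}
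Theorem~\ref{th:rates} contains the three corresponding theorems of \cite{BCS}. In
our notation, they assert \eqref{eq:BCS} under hypotheses that include
$r<\gamma\hb$, with the following constants. For nonconvex functions, $\hb$ and $r$
are those of the table. For convex functions, $r$ is the same and $\hb=\eta/(4D^2)$
is four times smaller. For strongly convex functions, $\hb=-\log(1-u)$ with
$u=\mu\eta$, and the condition reads $\epsilon>4\epsilon_f/((1-u)^{-\gamma}-1)$.
Now $u\le L\eta\le2c_1(1-c_1)\le1/2$, so $-\log(1-u)\le2u$ and, by Bernoulli's
inequality, $(1-u)^{-\gamma}-1\le\gamma u/(1-u)\le2\gamma u$. In every case,
therefore, our $\hb$ is at least as large and our condition on $\epsilon$ is no more
restrictive.
\end{remark}

\subsection{General Descent Directions}

Let $d_k$ satisfy \eqref{eq:dir}, and define true iterations by \eqref{eq:norm} with
$0\le\theta<\frac{(1-c_1)\beta}{1+(1-c_1)\beta}$. Lemma~\ref{lem:descent} with
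$\rho=\theta/(1-\theta)$ gives (P1) and (P2) for
\[
  \ab\le\frac{2}{L\kappa_2}\Big((1-c_1)\beta-\frac{\theta}{1-\theta}\Big),\qquad
  \eta=c_1\beta\kappa_1(1-\theta)^2\ab ,
\]
and Theorem~\ref{th:rates} applies with these constants.

\subsection{Convergence under the Step Size Dependent Condition}

The second accuracy condition of \cite{BCS} calls iteration $k$ true if
\[
  \|g_k-\nabla\phi(x_k)\|\le\max\{\zeta\epsilon_g,\ \kappa\alpha_k\|g_k\|\},
\]
where $\zeta>1$ and $\epsilon_g,\kappa\ge0$. Take $d_k$ and $\theta$ as in
Section~\ref{sec:norm}. In this setting the process is also stopped once
$\|\nabla\phi(x_k)\|\le\zeta\epsilon_g/\theta$ (with $0/0=0$), and the step size is
capped at $\alpha_{\max}$. We take the cap as in Remark~\ref{rem:variants}, so that
$J_k$ remains an integer. With $\ab_1$ from \eqref{eq:eta}, put
\[
  \ab_2=\frac{2(1-c_1)}{L+2\kappa},\qquad \ab=\min\{\ab_1,\ab_2\},\qquad
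  \eta=c_1\min\Big\{(1-\theta)^2\ab_1,\ \frac{\ab_2}{(1+\kappa\alpha_{\max})^2}\Big\}.
\]

For $k<\Ne$ we have $\zeta\epsilon_g\le\theta\|\nabla\phi(x_k)\|$. Hence
Lemma~\ref{lem:descent} applies to a true iteration with $\rho=\rho(\alpha_k)$, where
$\rho(\alpha)=\max\{\theta/(1-\theta),\kappa\alpha\}$. The increasing function
$\rho(\alpha)+L\alpha/2$ equals $1-c_1$ at $\ab$, which gives (P1).

If $\alpha_k\ge\ab$, then $\rho(\alpha_k)+L\alpha_k/2\ge1-c_1$. Depending on which
term attains the maximum in $\rho(\alpha_k)$, either $\alpha_k\ge\ab_1$ and
$1+\rho(\alpha_k)=1/(1-\theta)$, or $\alpha_k\ge\ab_2$ and
$\rho(\alpha_k)\le\kappa\alpha_{\max}$. In both cases
$c_1\alpha_k/(1+\rho(\alpha_k))^2\ge\eta$, which gives (P2). Under the convention
\eqref{eq:grid}, Theorem~\ref{th:rates} and Remark~\ref{rem:compare} with this $\eta$
yield the three bounds stated in \cite[Section~4.3]{BCS}.

\section{Final Remarks}\label{sec:final}

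The expected complexity of the line search rests on one fact: the potential $V_k$
gains at least $1-\gamma$ on a true iteration and loses at most $1+\gamma$ on a false
one. Its mean gain is thus at least $1-2\delta-\gamma$, and the square root in the
condition of \cite{BCS} is not needed. With exact function values we may let
$\gamma\to0$. Writing $p=1-\delta$, the bound becomes
$(2Z_\epsilon/\hb+c+1)/(2p-1)$, whereas the factor in \cite{CS} is $2p/(2p-1)^2$.

\end{document}
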